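# A short proof of convergence in the Ramsey model with heterogeneous agents, elastic labor and normal leisure

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper gives a short proof of the convergence theorem of Le Van, Nguyen and Vailakis (2007) for a one-sector economy whose consumers value leisure and discount at different rates. Utilities and technology are smooth and concave and satisfy Inada conditions, leisure is normal, and capital and labor are complements. From any positive stock, optimal paths converge to the unique positive steady state of the problem in which only the most patient consumers carry weight. The proof compares the upper and lower limits of the shadow price of consumption. This one comparison yields convergence together with the existence and uniqueness of the steady state.

*Keywords:* Optimal growth; Heterogeneous agents; Elastic labor supply; Support prices; Turnpike

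## 1. Introduction

A basic question about a growth model is whether its optimal paths settle down, and whether the place where they settle depends on the initial stock. In the concave one-sector model with one consumer and fixed labor the answer is classical: capital moves monotonically to the modified golden rule. The question is harder when consumers differ in patience or choose how much to work.

With unequal discount factors, the most patient consumers dominate in the long run (Becker, 1980; Bewley, 1982). The planner's one-period objective then changes with time. Le Van and Vailakis (2003) prove that, with fixed labor, optimal capital converges nonetheless.

Elastic labor raises difficulties even with one consumer. Kamihigashi (2015) obtains multiple steady states, and Sorger (2018) obtains cycles and chaos. Iwasa and Sorger (2018) show that periodic solutions require leisure not to be a normal good.

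Le Van, Nguyen and Vailakis (2007), henceforth LNV, treat both features together, with normal leisure. Their main result (Propositions 9 and 11) states that the problem of the most patient consumers has a unique positive steady state, and that optimal paths of both that problem and the full problem converge to it. Later work on the model addresses the existence of competitive equilibrium (Goenka et al., 2012; Goenka and Nguyen, 2020). We know of no other proof of the convergence theorem.

The proof in LNV has many stages. The technology is perturbed to remove corner solutions, a bordered Hessian is analyzed to obtain supermodularity, and the perturbation is removed. Two separate arguments show that capital neither reaches zero nor tends to it. Uniqueness of the steady state requires a second passage through the perturbed economies. Iterated policy functions then give a positive lower bound on capital, and the last step is referred to Le Van and Vailakis (2003).

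The purpose of this paper is to prove the whole result without these stages. We attach bounded support prices to an optimal path. Where the price of consumption approaches its upper limit, the return on capital is in the limit at most the rate of time preference. Where it approaches its lower limit, the return is at least that rate. Normality of leisure implies that at least as much is saved in the first situation as in the second, while concavity of the value function implies the reverse. Examining the case of equality shows that the two limits coincide. Since the two situations may be taken from different paths, uniqueness of the steady state needs no separate argument.

The tools are old. The inductive construction of prices from the value function is due to Weitzman (1973), and the use of an expansible stock to bound prices belongs to the tradition of Gale (1967) and McKenzie (1986). The opposite movement of stocks and support prices is studied by Dasgupta and Mitra (1988). Demands at a given marginal utility of income are the Frisch demands of labor economics (Browning et al., 1985). Evaluating a system along subsequences that attain upper and lower limits is the fluctuation method (see Hirsch et al., 1985). The insight that normal leisure and complementary factors make saving monotone is that of LNV. Our contribution is the static comparison in Lemma 4 and its use in Lemma 5. Beyond elementary analysis, we rely only on the Kuhn–Tucker theorem.

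Section 2 sets out the model. Section 3 constructs the prices, and Section 4 proves convergence. Appendix A, which the proof does not use, recovers supermodularity in a few lines.

## 2. The model

There are $m\ge1$ consumers, each with one unit of time per period. Consumer $i$ has a discount factor $\beta_i\in(0,1)$ and a period utility $u^i:\mathbb R^2_+\to\mathbb R$. This consumer's bundle of consumption and leisure is $x_i=(c_i,l_i)\in X:=\mathbb R_+\times[0,1]$, and we write $x=(x_i)_i$. For every $i$ we assume the following.

**Assumption U1.** $u^i$ is continuous, concave and nondecreasing. On $\mathbb R^2_{++}$ it is strictly concave and strictly increasing in each argument.

**Assumption U2.** $u^i(0,0)=0$.

**Assumption U3.** $u^i$ is $C^2$ on $\mathbb R^2_{++}$, and $u^i_c(0+,l)=u^i_l(c,0+)=+\infty$ for all $c,l>0$.

**Assumption U4** (normal leisure). $u^i_{cc}/u^i_c\le u^i_{cl}/u^i_l$ on $\mathbb R^2_{++}$.

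Capital $k$ and labor $L$ produce $F(k,L)$, where $F:\mathbb R_+^2\to\mathbb R_+$. Capital depreciates at the rate $\delta\in(0,1)$, and we put $f(k,L)=F(k,L)+(1-\delta)k$.

**Assumption F1.** $F$ is continuous, concave and nondecreasing. On $\mathbb R^2_{++}$ it is strictly increasing in each argument and strictly concave in $k$.

**Assumption F2.** $F(0,0)=0$.

**Assumption F3.** $F$ is $C^2$ on $\mathbb R^2_{++}$, $F_k(+\infty,m)=0$, and $F_k(0+,L)=F_L(k,0+)=+\infty$ for all $k,L>0$.

**Assumption F4.** $F_{kL}\ge0$ on $\mathbb R^2_{++}$.

These assumptions are in force throughout.

**Remark 1.** The hypotheses of LNV imply ours. They state the Inada condition for capital only at $L=1$, but they take $F$ homogeneous of some degree $\alpha$ (their F5), so $F_k(k,L)=L^{\alpha-1}F_k(k/L,1)$ extends it to all $L>0$. We make no other use of homogeneity. Nor do we need their Assumption U5, a constant sign for $u^i_{cl}$, or joint strict concavity of $F$.

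A current stock $k\ge0$, a next stock $y\ge0$, a labor input $L\ge0$ and an allocation $x\in X^m$ are compatible if

$$\sum_i c_i+y\le f(k,L),\qquad L+\sum_i l_i\le m. \tag{1}$$

The second inequality says that $L$ can be split into individual supplies $L_i\in[0,1-l_i]$. A *program* from $k_0$ is a sequence $(k_t,L_t,x_t)_{t\ge0}$ that satisfies (1) at each date, with $y=k_{t+1}$. By F3 there is $K\ge k_0$ with $f(K,m)\le K$. Capital and consumption never exceed $K$ on a program from $k_0$.

## 3. Planner's problem

Fix welfare weights $\lambda\in\mathbb R^m_+\setminus\{0\}$; their normalization is immaterial. The planner chooses a program from $k_0$ to solve

$$\max\ \sum_i\lambda_i\sum_{t=0}^\infty\beta_i^t\,u^i(x_{i,t}). \tag{P}$$

The set of programs is compact in the product topology and the series converges uniformly on it, so a solution exists.

Let $\beta=\max\{\beta_i:\lambda_i>0\}$, and set

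$$I_1=\{i:\lambda_i>0,\ \beta_i=\beta\},\qquad I_2=\{i:\lambda_i>0,\ \beta_i<\beta\}.$$

The objective equals $\sum_t\beta^tU_t(x_t)$, where

$$U_t(x)=\sum_i\theta_{i,t}u^i(x_i),\qquad \theta_{i,t}=\lambda_i(\beta_i/\beta)^t.$$

The vectors $\theta_t$ decrease to $\hat\lambda$, where $\hat\lambda_i=\lambda_i$ for $i\in I_1$ and $\hat\lambda_i=0$ otherwise.

Let $(\hat P)$ be Problem (P) with $\hat\lambda$ in place of $\lambda$. This is the stationary problem of the most patient consumers, whose reduced form LNV call $(\hat Q)$. It has the same $\beta$ and $\hat\lambda$ as (P), and everything proved for (P) applies to it. A *steady state* is a constant optimal program of $(\hat P)$ with positive capital.

### 3.1. Preliminary results

We use the Kuhn–Tucker theorem in the following form (Luenberger, 1969, Section 8.3, Theorem 1).

> Let $g_0,\dots,g_n$ be real concave functions on a convex set $Z$, and suppose that $g_1,\dots,g_n$ are all positive at some point of $Z$. If $z^*$ maximizes $g_0$ on $Z$ subject to $g_1,\dots,g_n\ge0$, then there are $p_1,\dots,p_n\ge0$ with $p_jg_j(z^*)=0$ such that $z^*$ maximizes $g_0+\sum_j p_jg_j$ on $Z$.

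The next definition describes a single period. In it, $q$, $\mu$ and $\omega$ are the prices, in utility units, of capital, output and time.

**Definition.** Let $\theta\in\mathbb R_+^m\setminus\{0\}$. A *$\theta$-state* is a nonnegative vector $\sigma=(k,y,L,x,q,\mu,\omega)$ such that:

- (S1) each $x_i$ maximizes $\theta_iu^i(c,l)-\mu c-\omega l$ on $X$;
- (S2) $(k,L)$ maximizes $\mu f(k,L)-qk-\omega L$ on $\mathbb R^2_+$;
- (S3) the inequalities (1) hold, the first with equality if $\mu>0$ and the second with equality if $\omega>0$.

**Lemma 1.** *In a $\theta$-state, $\mu,\omega,k,L$ are positive. Each $x_i$ is the only maximizer in (S1), and is either zero or strictly positive. It is zero if $\theta_i=0$.*

**Proof.** Consider a maximizer in (S1) with $\theta_i>0$, or in (S2) with $\mu>0$. It cannot have exactly one zero coordinate: by the Inada conditions, raising that coordinate slightly would be an improvement.

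Suppose $\mu=0$, and take $i$ with $\theta_i>0$. Then $x_i+(1,0)$ is also a maximizer, hence strictly positive, and $x_i+(2,0)$ does strictly better. Thus $\mu>0$. The same argument with $(k,L+1)$ in (S2) gives $\omega>0$. So both constraints bind, and $\theta_i=0$ forces $x_i=0$.

If $(k,L)=(0,0)$, then every $c_i=0$, so every $x_i=0$ and $L=m$, which is absurd. Hence $k,L>0$. Finally, two distinct maximizers in (S1) would be joined by an open segment of maximizers in $\mathbb R^2_{++}$, contrary to strict concavity. $\square$

For any state define the gross return $R=q/\mu$ and the wage $w=\omega/\mu$. The first-order conditions give

$$R=f_k(k,L)>0,\qquad w=f_L(k,L),\qquad \theta_iu^i_c(x_i)=\mu\ \text{ if }x_i\ne0. \tag{2}$$

If $x_i\neq0$ and $l_i<1$, they also give $u^i_l(x_i)/u^i_c(x_i)=w$.

### 3.2. Value function–Bellman equation–Support prices

Let $W_t(k)$ be the maximum of $\sum_{s\ge0}\beta^sU_{t+s}(x_s)$ over programs from $k\ge 0$, and let $\hat W$ be the value function of $(\hat P)$. These functions are finite, nonnegative, nondecreasing and concave. Splitting off the first period gives

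$$U_t(x)+\beta W_{t+1}(y)\le W_t(k)\quad\text{whenever (1) holds,} \tag{3}$$

with equality along an optimal program.

Let $\rho=\max_{i\in I_2}\beta_i/\beta<1$, with $\rho=0$ if $I_2$ is empty. On any program from $k$, the consumers in $I_2$ contribute at most $\rho^tW_0(k)$ to the sum defining $W_t(k)$. Therefore

$$\hat W\le W_t\le\hat W+\rho^tW_0\qquad(t\ge1). \tag{4}$$

For a concave function $W$ on $\mathbb R_+$, we write $q\in\partial W(k)$ if $W(z)\le W(k)+q(z-k)$ for all $z\ge0$. Such a $q$ exists when $k>0$. Adding two of these inequalities gives

$$(q-q')(k-k')\le0\quad\text{for }q\in\partial W(k),\ q'\in\partial W(k'). \tag{5}$$

**Proposition 1.** *Let $(k_t,L_t,x_t)$ solve (P) from $k_0>0$. There is a bounded sequence of $\theta_t$-states $\sigma_t=(k_t,k_{t+1},L_t,x_t,q_t,\mu_t,\omega_t)$ with*

$$q_t\in\partial W_t(k_t),\qquad \beta q_{t+1}=\mu_t.$$

**Proof.** Choose $q_0\in\partial W_0(k_0)$, which is nonnegative because $W_0$ is nondecreasing. Suppose a nonnegative $q_t\in\partial W_t(k_t)$ is given. By (3), the point $(k_t,k_{t+1},L_t,x_t)$ maximizes $U_t(x)+\beta W_{t+1}(y)-q_tk$ over $(k,y,L,x)\in\mathbb R^3_+\times X^m$ subject to (1). Both constraints are slack at $(1,0,m/2,0)$. Hence there are multipliers $\mu_t,\omega_t\ge0$ satisfying (S3) such that the same point maximizes

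$$U_t(x)+\beta W_{t+1}(y)-q_tk+\mu_t\Big[f(k,L)-\sum_ic_i-y\Big]+\omega_t\Big[m-L-\sum_il_i\Big]$$

on $\mathbb R^3_+\times X^m$. Maximizing separately in $x_i$, in $(k,L)$ and in $y$ gives (S1), (S2) and $q_{t+1}:=\mu_t/\beta\in\partial W_{t+1}(k_{t+1})$. This completes the induction.

The maximum of this Lagrangian is $W_t(k_t)-q_tk_t$, which is at most $B:=W_0(K)$. By F3 there is $a>0$ with $\beta f(a,m/2)\ge2a$. Evaluating the Lagrangian at $(a,0,m/2,0)$ gives

$$2aq_{t+1}+\tfrac m2\,\omega_t\le B+aq_t.$$

By induction $q_t\le\max\{q_0,B/a\}$, so $\mu_t$ and $\omega_t$ are bounded too. $\square$

A *limit state* is a cluster point of any such sequence $(\sigma_t)$, for (P) or for $(\hat P)$, from any positive initial stock.

**Lemma 2.** *A limit state is a $\hat\lambda$-state, and it satisfies $q\in\partial\hat W(k)$ and $\mu/\beta\in\partial\hat W(y)$.*

**Proof.** Conditions (S1)–(S3) pass to the limit, and $\theta_t\to\hat\lambda$. So a limit state is a $\hat\lambda$-state, and $k>0$ by Lemma 1. In particular the concave function $\hat W$ is continuous at $k$. By (4) and Proposition 1,

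$$\hat W(z)\le\hat W(k_t)+\rho^tB+q_t(z-k_t)\qquad(z\ge0).$$

Taking limits along the subsequence gives $q\in\partial\hat W(k)$. Along a further subsequence, $\sigma_{t+1}$ converges to a limit state with stock $y$ and capital price $\mu/\beta$. The inclusion just proved, applied to that state, gives $\mu/\beta\in\partial\hat W(y)$. $\square$

## 4. Dynamic equilibrium properties

We begin by comparing two $\theta$-states $\sigma$ and $\sigma'$ with the same $\theta$. Write $\Delta k=k-k'$, and similarly for the other variables. The differences in expenditure at the wage $w$ are

$$e_i=\Delta c_i+w\,\Delta l_i,\qquad E=\sum_ie_i.$$

Condition (S1) in the two states gives

$$\mu e_i\le\theta_i\big[u^i(x_i)-u^i(x_i')\big]\le\mu'(e_i-\Delta w\,\Delta l_i).$$

Since the maximizers are unique and $\sum_i\Delta l_i=-\Delta L$, it follows that

$$\Delta\mu\;e_i\le-\mu'\Delta w\,\Delta l_i,\quad\text{strictly if }x_i\ne x_i', \tag{6}$$

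$$\Delta\mu\;E\le\mu'\Delta w\,\Delta L,\quad\text{strictly if }x\ne x'. \tag{7}$$

Likewise, (S2) gives $R\Delta k+w\Delta L\le f(k,L)-f(k',L')\le R'\Delta k+w'\Delta L$. As the constraints (1) bind, we obtain

$$\Delta R\,\Delta k+\Delta w\,\Delta L\le0, \tag{8}$$

$$\Delta y\ge R\,\Delta k-E. \tag{9}$$

The next lemma is the only place where normality of leisure is used.

**Lemma 3.** *If $\mu\ge\mu'$ and $w\ge w'$, then $l_i\le l_i'$ and $e_i\le0$ for every $i$.*

**Proof.** This is clear if $x_i=0$. Otherwise $\theta_i,c_i,l_i>0$. Drop the index $i$ and put $M=u_l/u_c$. Assumption U4 says that $u_{cl}\ge Mu_{cc}$, or equivalently that $M$ is nondecreasing in $c$.

Consider the budget line $z(s)=(c+w(l-s),\,s)$, which passes through $z(l)=(c,l)$ and $z(l')=(c'+e,\,l')$. Let $s\ne l$ be such that $z(s)\in X\cap\mathbb R^2_{++}$. Uniqueness in (S1) gives $u(z(s))<u(z(l))$, so by concavity

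$$\big(M(z(s))-w\big)(l-s)>0. \tag{10}$$

Suppose $l>l'$. Then (6) gives $e<0$, so $c'>c'+e=c+w(l-l')>0$. By Lemma 1, $l'>0$. Since also $l'<1$, the first-order condition and (10) give

$$w'=M(c',l')\ge M(c'+e,l')>w,$$

a contradiction. Thus $l\le l'$, and in particular $(c',l')$ is strictly positive.

Suppose now $e>0$. Then $z(s)$ is strictly positive for $l\le s\le l'$, and (10) gives $M(z(s))<w$ for $l<s\le l'$. For these $s$,

$$\frac{d}{ds}u_c(z(s))=u_{cl}-wu_{cc}\ge(M-w)u_{cc}\ge0.$$

Hence $\mu=\theta u_c(c,l)\le\theta u_c(c'+e,l')<\theta u_c(c',l')=\mu'$, a contradiction. $\square$

**Lemma 4.** *Let $\mu\ge\mu'$.*

*(i) If $R\le R'$, then $k\ge k'$.*

*(ii) If $k\ge k'$, then $y\ge y'$, with equality only if $k=k'$ and $x=x'$.*

**Proof.** By F1 and F4, $f_k$ is strictly decreasing in $k$ and nondecreasing in $L$, while $f_L$ is nondecreasing in $k$ and nonincreasing in $L$.

(i) Suppose $k<k'$. Then $R\le R'$ requires $L<L'$, and (8) gives $w\ge w'$. Lemma 3 now gives $L\ge L'$, a contradiction.

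(ii) If $w\ge w'$, then $E\le0$ by Lemma 3. If $w<w'$, then $k\ge k'$ requires $L>L'$, and (7) gives $E<0$. In both cases (9) gives $\Delta y\ge0$, with equality only if $\Delta k=E=0$. In that event (7) and (8) read $0\le\mu'\Delta w\,\Delta L\le0$. So (7) is not strict, and $x=x'$. $\square$

We now set this static comparison against the concavity of $\hat W$.

**Lemma 5.** *If two limit states satisfy $\beta R\le1\le\beta R'$, then $\mu\le\mu'$.*

**Proof.** Suppose $\mu>\mu'$. Lemma 2 and (5) give $y\le y'$. By the two parts of Lemma 4, $k=k'$ and $x=x'$. Hence $L=L'$ and $R=R'=1/\beta$.

Since $\mu\ne\mu'$, the last equation in (2) forces $x=0$. Comparing $(k,L)$ with the origin in (S2), we get $y=f(k,L)\ge Rk>k$. But $\mu/\beta\in\partial\hat W(y)$ and $\mu'/\beta=q'\in\partial\hat W(k)$, so (5) gives $\mu\le\mu'$, a contradiction. $\square$

The main result follows. By Remark 1, it contains Propositions 9 and 11 of LNV.

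**Proposition 2.** *Assume U1–U4 and F1–F4. Problem $(\hat P)$ has exactly one steady state $(k^s,L^s,x^s)$ with $k^s>0$, and $\beta f_k(k^s,L^s)=1$. For every $k_0>0$, every solution of (P) or of $(\hat P)$ from $k_0$ satisfies:*

*(i) $k_t\to k^s$;*

*(ii) $c_{i,t}\to c_i^s$ and $l_{i,t}\to l_i^s$ for $i\in I_1$;*

*(iii) $c_{i,t}\to0$ and $l_{i,t}\to0$ for $i\notin I_1$, and in particular for $i\in I_2$.*

**Proof.** Take two sequences $(\sigma_t)$ and $(\sigma'_t)$ given by Proposition 1. Each may belong to either problem and to any positive initial stock, and they may coincide. Choose a cluster point $\sigma$ of the first with $\mu=\limsup\mu_t$, and a cluster point $\sigma'$ of the second with $\mu'=\liminf\mu'_t$.

Since $\beta q_t=\mu_{t-1}$ and $\beta q'_t=\mu'_{t-1}$, we have $\beta q\le\mu$ and $\beta q'\ge\mu'$. That is, $\beta R\le1\le\beta R'$. By Lemma 5,

$$\limsup_t\mu_t\le\liminf_t\mu'_t.$$

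The two sequences were arbitrary, so all the sequences $(\mu_t)$ converge to one number $\mu^s$.

Every limit state therefore has $\mu=\beta q=\mu^s$ and $R=1/\beta$. Given two limit states, Lemma 4 applies in both directions and gives $y=y'$, hence $k=k'$, $x=x'$ and $L=L'$. Denote the common values by $(k^s,L^s,x^s)$. Since each $(\sigma_t)$ is bounded, $(k_t,L_t,x_t)\to(k^s,L^s,x^s)$. Lemmas 1 and 2 give $k^s>0$ and $x_i^s=0$ for $i\notin I_1$, and (2) gives $\beta f_k(k^s,L^s)=1$. This proves (i)–(iii).

It remains to identify the limit. Passing to the limit in (1) shows that the constant sequence $(k^s,L^s,x^s)$ is a program. Along a solution of $(\hat P)$, (3) is an equality, and $\hat W$ is continuous at $k^s>0$. In the limit,

$$\hat W(k^s)=\sum_i\hat\lambda_iu^i(x_i^s)+\beta\hat W(k^s).$$

So the constant program attains $\hat W(k^s)$ and is a steady state. Any steady state is a solution of $(\hat P)$ from a positive stock, so it converges to this one and, being constant, equals it. $\square$

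**Remark 2.** The proof allows both corners, $l_i=1$ and $x_i=0$. The second can occur for a consumer with positive weight, despite the Inada conditions. For example, $u(c,l)=\log(1+\sqrt{cl})$ satisfies U1–U4 and the further conditions of LNV, yet $\theta u(c,l)\le\mu c+\omega l$ everywhere when $\theta\le2\sqrt{\mu\omega}$. For this reason we have not relied on the strict positivity of all bundles asserted in Proposition 2(iv) of LNV.

## Appendix A. Supermodularity and monotone paths

Lemma 4(ii) also yields the two structural properties on which LNV base their proof. Let $V_t(k,y)$ be the maximum of $U_t(x)$ over $(L,x)$ satisfying (1).

**Proposition A.1.** *Assume U1–U4 and F1–F4.*

*(i) $V_t$ is supermodular on $\{(k,y):k>0,\ 0<y<f(k,m)\}$.*

*(ii) Every optimal capital path of $(\hat P)$ from $k_0>0$ is monotone.*

**Proof.** (i) Fix $(k,y)$ in this set. Maximize $U_t(x)$ over $(\kappa,L,x)\in\mathbb R^2_+\times X^m$, subject to $\kappa\le k$ and to (1) with $\kappa$ in place of $k$. There is a solution with $\kappa=k$. All three constraints are slack when $x=0$ and $(\kappa,L)$ is slightly below $(k,m)$. The Kuhn–Tucker theorem therefore provides a $\theta_t$-state with stocks $(k,y)$, in which $-\mu$ is a supergradient of $V_t(k,\cdot)$ at $y$.

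Take two such states with $k>k'$ and the same $y$. Lemma 4(ii) excludes $\mu\ge\mu'$, so $-\mu>-\mu'$. On the interior of its domain, a concave function is an integral of any selection of its supergradients. Hence $V_t(k,\cdot)-V_t(k',\cdot)$ is increasing on $(0,f(k',m))$, which gives supermodularity.

(ii) For $(\hat P)$, each $\sigma_t$ is a $\hat\lambda$-state and $\mu_t/\beta\in\partial\hat W(k_{t+1})$. If $k_t\ge k_r$ and $k_{t+1}<k_{r+1}$, then $\mu_t\ge\mu_r$ by (5), contrary to Lemma 4(ii). Thus $k_t\ge k_r$ implies $k_{t+1}\ge k_{r+1}$. Applying this to consecutive dates proves the claim. $\square$
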